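# The Approximability of Computation and Communication Co-Design under Doubling Age Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents shares one channel, and each agent must fix how long to process its data before sending it. This choice sets the accuracy, delay and length of its updates, and transmissions cannot be interrupted. Tripathi, Ballotta, Carlone and Modiano posed the joint optimization of processing times and schedule, and gave a heuristic based on pricing the channel. We study the approximability of their problem, in their model with constant waiting times, for costs that grow by at most a fixed factor when the age doubles. For every fixed $\varepsilon>0$, we give a randomized $(1+\varepsilon)$-approximation that runs in time polynomial in the input size $|I|$ and the longest transmission time $R$. If the time must be polynomial in $|I|$ alone, the answer depends on what processing does. When it shortens updates, processing times within a constant factor of optimal can be found, but a factor $1.36$ is NP-hard. When it lengthens updates, a factor $2^{(\log|I|)^{1-\mu}}$ is NP-hard for every $\mu>0$. Both lower bounds hold for concave costs, even if an optimal scheduler is provided for free.

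*Index Terms:* Age of Information; co-design; non-preemptive scheduling; approximation schemes; hardness of approximation.

## I. Introduction

A robot that spends longer on a map or an image can send a more accurate update, but the update arrives later and may have a different size. When many robots report over one channel, each such choice affects the whole team.

Tripathi, Ballotta, Carlone and Modiano [1] formulated this as the joint choice of processing times and a schedule, with costs that depend on the Age of Information (AoI). Their method puts a price on channel use, lets each agent choose its processing time at that price, and schedules with a Whittle index. It performs well in their experiments but has no guarantee. Can a nearly optimal co-design be computed at all?

The main obstacle is *blocking*. During a long transmission, every other agent ages. The harm depends on the sender's processing time, which sets the length, and on the other agents' processing times, which set their sensitivity to age. A price on channel use does not capture this pairwise interaction.

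**Related Work.** With given unit lengths and linear costs, the scheduling problem is the data broadcast problem, for which Kenyon, Schabanel and Young gave an approximation scheme [2]. For given unequal lengths, Kenyon and Schabanel proved strong NP-hardness and gave a 3-approximation, using a lower bound that accounts for blocking [3]. Approximation schemes are also known for two other unit-length problems, recharging bandits [4] and pinwheel scheduling [5].

In the AoI literature, Zhao, Tripathi and Kadota obtain constant factors for linear costs and given update sizes when transmissions may be interrupted [6]. Lagrangian policies have been developed for feature-length selection [7] and for heterogeneous sources [8]. We know of no published worst-case approximation ratio for the joint problem of [1].

We borrow several techniques. Separating time scales and enumerating the frequent tasks appear in [2], [4], and stretching a schedule to insert rare transmissions appears in [2]. We also use power-of-two periods [9] and shifted grids [10].

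**Contributions.** All our results assume doubling costs. First, we give a formula, accurate to a constant factor, for the optimal cost under any processing times. It shows that the single price of [1] can lose a factor $\Omega(\sqrt R)$ (Section III).

Second, we give an approximation scheme for the full co-design problem (Section IV). This is our main result.

Third, we show that the two regimes described in [1], in which processing compresses an update or adds detail to it, differ sharply in complexity (Section V). The table summarizes the ratios. The negative entries assume P $\ne$ NP.

| Longer processing makes updates | Time polynomial in input size and $R$ | Time polynomial in input size |
|---|---|---|
| shorter (compression) | $1+\varepsilon$, randomized | $O(1)$, but not $1.36$ |
| longer (refinement) | $1+\varepsilon$, randomized | not $2^{(\log \lvert I\rvert)^{1-\mu}}$ |

## II. Problem Formulation

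We use the model analyzed in [1]. Time is slotted, and there are $N$ agents. Agent $i$ chooses, once and for all, a processing time $\tau_i$ from a finite set $\mathcal T_i$ of positive integers. Each of its transmissions occupies $r_i=r_i(\tau_i)\ge1$ consecutive slots. Transmissions may not overlap, and the channel may idle.

In the slot after a transmission of $i$ ends, its age $A_i(t)$ equals
$$\Delta_i=\tau_i+r_i(\tau_i)+\delta_i(\tau_i),$$
where $\delta_i(\tau)\in[0,\tau)$ is a given constant waiting time. Otherwise the age grows by one per slot. Initial ages are at least $\Delta_i$. In each slot, agent $i$ pays $J_i(\tau_i,A_i(t))\ge0$.

**Assumption 1 (Delay-accuracy trade-off).** $J_i(\tau,A)$ is nondecreasing in $A\ge1$ and nonincreasing in $\tau$.

**Assumption 2 (Doubling).** For a fixed integer $\kappa\ge1$, we have $J_i(\tau,2A)\le\kappa J_i(\tau,A)$ for all $i,\tau,A$.

*Remark 1.* Assumption 2 holds for nonnegative concave functions on $[0,\infty)$, with $\kappa=2$, and for polynomials of bounded degree with nonnegative coefficients. It covers the entropy cost of [1] and, for a fixed queue estimate, its affine ride-sharing cost. It excludes exponential costs. Some restriction is needed: with step costs and unit lengths, deciding whether the optimum is zero is the pinwheel problem, which is NP-hard [5].

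> **Problem 1 (Co-design).** Let
> $$V(\boldsymbol\tau)=\inf_{\text{causal policies}}\ \sum_i\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}J_i(\tau_i,A_i(t)).$$
> Find processing times and a policy with cost close to $\mathrm{OPT}=\min_{\boldsymbol\tau}V(\boldsymbol\tau)$.

The input lists the sets $\mathcal T_i$ and the values $r_i(\tau),\delta_i(\tau)$ in binary. Costs take rational values at rational ages and can be evaluated in polynomial time. We write $|I|$ for the input size and $R=\max_{i,\tau}r_i(\tau)$. Both assumptions are in force throughout. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\kappa$.

## III. A Relaxation That Accounts for Blocking

### A. Cyclic Schedules

Fix the processing times, and define
$$g_i(s)=J_i(\tau_i,\Delta_i+\lfloor s\rfloor),\qquad G_i(y)=\int_0^y g_i(s)\,ds .$$
The function $G_i$ is convex and vanishes at zero, so it is superadditive. For $c\ge1$,
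$$g_i(2s)\le\kappa g_i(s),\quad G_i(y)\le yg_i(y)\le2\kappa G_i(y),\quad G_i(cy)\le c^{2\kappa}G_i(y).\tag{1}$$
The first bound is Assumption 2. The second uses $G_i(y)\ge (y/2)g_i(y/2)$, and the third follows by integrating $G_i'/G_i\le2\kappa/y$. Distinguishing whether $z\le\xi y$, we obtain for every $\xi>0$
$$G_i(y+z)\le(1+\xi)^{2\kappa}G_i(y)+(1+1/\xi)^{2\kappa}G_i(z).\tag{2}$$

A *cyclic schedule* repeats a finite block. A *gap* of agent $i$ is the interval between two of its consecutive deliveries, and a gap of length $y$ costs $G_i(y)$. We write $c_i$ for the agent's average cost and $f_i$ for its number of transmissions per slot.

**Lemma 1.** *For every $\boldsymbol\tau$ and $\varepsilon>0$, some cyclic schedule with all $f_i>0$ costs at most $(1+\varepsilon)V(\boldsymbol\tau)$.*

*Proof:* See Appendix A.

In such a schedule, every transmission lies within one gap of $i$. Jensen's inequality, (1) and superadditivity give
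$$c_i\ge \frac{g_i(1/f_i)}{2\kappa},\qquad c_i\ge\sum_jf_jG_i(r_j).\tag{3}$$

Given a *ceiling* $u_i$, let $c_i^-$ be the time average of $\min\{J_i,u_i\}$, and put $G_i^+(y)=\int_0^y(g_i-u_i)^+$. Since $G_i^+$ is also superadditive,
$$c_i\ge c_i^-+\sum_jf_jG_i^+(r_j).\tag{4}$$

### B. Backup Transmissions

For high ceilings, (4) can be made nearly tight by inserting a sparse stream of backup transmissions. After the insertion, essentially all cost above the ceiling is due to blocking.

**Lemma 2.** *For each $\varepsilon\in(0,1]$ there is $M=M(\varepsilon,\kappa)\ge2$ with the following property. Let $P_i\ge1$ satisfy $\sum_ir_i/P_i\le1/\varepsilon$, and use the ceilings $u_i=g_i(MP_i)$. Any cyclic schedule $S$, with frequencies $f_j\ge0$, can be turned into a cyclic schedule $S'$ such that, for every $i$,*
$$c_i(S')\le(1+\varepsilon)\Big[c_i^-(S)+\varepsilon g_i(P_i)+\sum_jf_jG_i^+(r_j)+\varepsilon\sum_j\Big(f_j+\frac1{P_j}\Big)G_i(r_j)\Big].\tag{5}$$
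*For fixed $\varepsilon$, this takes time polynomial in $N$, $R$, $\max_iP_i$ and the cycle length of $S$.*

*Proof:* See Appendix B.

### C. The Value of a Design

For periods $\mathbf P=(P_1,\dots,P_N)$, define
$$\Psi_i=J_i\big(\tau_i,\max\{\tau_i,P_i\}\big)+\sum_j\frac{r_j}{P_j}\,J_i(\tau_i,r_j),\qquad \Psi=\sum_i\Psi_i .$$
The first term depends only on agent $i$. The second measures blocking, and it has no counterpart in the relaxation of [1]. Call $\mathbf P$ *feasible* if $\sum_jr_j/P_j\le1$.

**Theorem 1.** *$V(\boldsymbol\tau)=\Theta(\inf\Psi)$, where the infimum is over feasible $\mathbf P$. For each feasible $\mathbf P$, there is a cyclic schedule in which every agent pays $O(\Psi_i)$.*

*Proof:* For the lower bound, use Lemma 1 and set $P_i=1/f_i$. Then (1) and (3) give $\Psi_i\le4\kappa c_i$.

For the upper bound, apply Lemma 2 to the idle schedule with $\varepsilon=1$. This gives $c_i=O\big(g_i(P_i)+\sum_j(r_j/P_j)g_i(r_j)\big)$. With $a=\max\{\tau_i,P_i\}$ we have $\Delta_i\le3a$. Hence $g_i(s)\le\kappa^2\big(J_i(\tau_i,a)+J_i(\tau_i,s)\big)$ for $s\ge1$, and $c_i=O(\Psi_i)$. ∎

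In the method of [1], each agent minimizes its own cost plus $C$ times its share of the channel. The price $C$ is chosen to maximize the dual function $d(C)$, which is the sum of these minima minus $C$.

**Proposition 1.** *For every $R\ge2$ there is an instance with two agents and affine costs in which every dual-optimal price selects processing times with $V(\boldsymbol\tau)=\Omega(\sqrt R)\cdot\mathrm{OPT}$.*

*Proof:* Let all waiting times be zero. Agent 1 has $\tau=r=1$ and cost $A$. Agent 2 can choose $\tau=1$, with length $1$ and cost $7+A/R$, or $\tau=2$, with length $R$ and cost $A/R$.

Sending every 4 slots costs agent 1 exactly $3.5+C/4$. Sending every $4R$ slots with $\tau=2$ costs agent 2 at most $4+C/4$. Thus $d(C)\le7.5-C/2$, while $\sup d\ge2$. A dual-optimal price is therefore at most $11$, and agent 2 selects $\tau=2$.

By Theorem 1, $V(1,2)=\Omega(\inf_P(P/R+R^2/P))=\Omega(\sqrt R)$, whereas $V(1,1)=O(1)$. ∎

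## IV. An Approximation Scheme

**Theorem 2.** *Fix $\kappa$ and $\varepsilon>0$. A randomized algorithm, running in time polynomial in $|I|$ and $R$, returns processing times and a cyclic schedule whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. The functions $r_i(\cdot)$ may be arbitrary.*

Lemma 2 splits the cost into two parts. Above the ceilings, only the distribution of transmission lengths matters, and we guess it. Below the ceilings, each gap earns a bounded reward that cannot decrease when time is inserted. A collision can then be resolved by inserting time, provided the total inserted is small. This lets us round a linear program independently across agents.

It suffices to achieve $1+O(\varepsilon)$ for small rational $\varepsilon$. Take $M$ from Lemma 2, and let $C_0=2\kappa^{1+\lceil\log_2M\rceil}$. Choose $\eta$ with $1/\eta$ an integer and $\sqrt\eta\le\varepsilon/C_0$.

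**Step 1: Options and profiles.** Let $P_{\max}=NR^{2\kappa}/\varepsilon$. An *option* of agent $i$ is a pair $o=(\tau,P)$, where $\tau\in\mathcal T_i$ and $P$ is a power of $1+\varepsilon$ with $\max\{1,r_i(\tau)/2\}\le P\le P_{\max}$. Options of different agents are regarded as distinct. An option determines $r_o,P_o,g_o,G_o$ and
$$u_o=g_o(MP_o),\qquad U_o(y)=\int_0^y(u_o-g_o)^+,\qquad h_o=G_o^++2\varepsilon G_o .$$
The *reward* $U_o$ is concave, nondecreasing, $u_o$-Lipschitz and at most $u_oMP_o$. In a cycle of length $T$,
$$c_i^-=u_o-\frac1T\sum_{\text{gaps }y\text{ of }i}U_o(y).\tag{6}$$

A *profile* is a nonincreasing function $F$ on $(0,\infty)$ that vanishes beyond $(1+\varepsilon)R$. It is constant on $(0,1]$ and on each interval $((1+\varepsilon)^k,(1+\varepsilon)^{k+1}]$, $k\ge0$. Its nonzero values are powers of $1+\varepsilon$ in $[1/P_{\max},3]$.

The value $F(y)$ will bound the rate of transmissions of length at least $y$. By monotonicity, there are only $2^{O(\log P_{\max}/\varepsilon)}$ profiles. Given $F$, each option is charged
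$$b_o=5\kappa\varepsilon\, g_o(P_o)+\int_0^\infty F\,dh_o .$$

**Step 2: Time scales.** Let $\Lambda$ be a large perfect square, fixed below, and let $n=\Lambda^{4/\eta}$. A *grid* is a set $\{\Lambda^an^k:k\in\mathbb Z\}$, for an integer $0\le a<4/\eta$.

Choose grid points $X_0<\dots<X_q$ with $q\le2/\eta+1$. Here $X_0$ is the largest grid point at most $1$, and $X_q$ is the smallest one at least $P_{\max}$. *Level* $b$ is the range $(X_{b-1},X_b]$. Each level is declared *narrow* or *wide*. A narrow level must have $X_b=nX_{b-1}$.

An option is *active* if neither its length $r$ nor its period $P$ lies in $(X/\Lambda,\Lambda X)$ for any grid point $X$. It then has a length level $\ell$ and a period level $p$, with
$$\Lambda X_{\ell-1}\le r\le X_\ell/\Lambda,\qquad \Lambda X_{p-1}\le P\le X_p/\Lambda .\tag{7}$$
Since $r\le2P$, we have $\ell\le p$.

An option is *dense* if $r/P\ge1/n$. An active option is *rigid* if $\ell=p$ and this level is narrow, and *flexible* otherwise. Rigid options are dense.

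The *class* of a flexible option is $(p,\ell)$ if $\ell$ is wide. If $\ell$ is narrow, it is $(p,\ell,\bar r)$, where $\bar r$ is $r$ rounded up to a power of $1+\eta$. There are at most $\Gamma=O(\eta^{-4}\log\Lambda)$ classes. Fix $\Lambda$ so large that
$$M+\Gamma+1/\eta\le\eta\Lambda^{1/4}.\tag{8}$$

**Step 3: Templates.** Name at most $2n$ agents, and fix a dense option for each. All other agents may use only options that are not dense.

A *frame* of level $b$ is an interval of length $X_b$. For $b\ge1$ it is divided into *cells* of length $X_{b-1}$. A *pattern* describes a frame. At level 0 there is one pattern, which is idle. Higher patterns are defined recursively.

- At a narrow level $b$, a pattern marks disjoint runs of cells as *holes*. Each hole is labeled with a rigid agent or a class, of length level $b$. Its length lies in $[(1-2\eta)\bar r,\bar r]$, where $\bar r=r$ for a rigid agent. Every other cell carries a pattern of level $b-1$.
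- At a wide level $b$, the labels are the patterns of level $b-1$ and the classes of length level $b$. Let there be $\lambda_b$ labels. A pattern specifies only how many cells carry each label, and these counts are multiples of $\lceil X_b/(X_{b-1}\Lambda\lambda_b)\rceil$. Cells labeled with a class are *reserved*. Cells without a label are *blank*.

By induction, the number of patterns is bounded in terms of $\varepsilon$ and $\kappa$. Let $m$ be $\Lambda$ times the number of patterns of level $q$.

A *template* consists of a grid, its levels, the named agents with their options, and a list of $m$ frames of level $q$. Each listed frame is blank or carries a pattern. The total length is $T_0=mX_q$. Expanding the patterns recursively produces $\nu(\sigma)$ frames with pattern $\sigma$. We require that the reserved cells of each wide level have total length at most $2\eta T_0$.

There are polynomially many templates.

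**Step 4: A linear program.** Divide each frame of level $p$ into *windows* and *bins*.

- If $p$ is narrow, the windows and the bins are both the cells outside holes. Put $w_p=X_{p-1}$.
- If $p$ is wide, a window is a block of $\sqrt\Lambda$ cells, and the whole frame is one bin. Put $w_p=\sqrt\Lambda X_{p-1}$.

Let $o$ be an active option and $\sigma$ a pattern of its period level $p$. A *plan* $\pi$ calls for $|\pi|$ transmissions in the frame and has a value $v_o(\pi)$.

- If $p$ is narrow and $o$ is flexible, a plan is a set of windows. If $o$ is rigid, the only plan is the set of first cells of the agent's holes. In both cases, $v_o(\pi)$ is the sum of $U_o$ over the distances between the starts of consecutive cells of $\pi$.
- If $p$ is wide, a plan is an integer $k=|\pi|$ with $0\le k\le\sqrt\Lambda X_p/P_o$. By (7), $k$ is at most the number of windows. The value is $kU_o(X_p/k)$, or $0$ if $k=0$.

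We use variables $z_o\ge0$ for the permitted options and $x_{o\sigma\pi}\ge0$ for the plans of active options.

Consider a bin $\beta$ of a pattern $\sigma$, and a class $\gamma$ whose period level is the level of $\sigma$. The *supply* $s_{\sigma\beta\gamma}$ is the total length of holes and reserved cells labeled $\gamma$ in the expanded bin. The *demand* is
$$D_{\sigma\beta\gamma}=\sum_{o\text{ of class }\gamma}\ \sum_\pi r_o\,x_{o\sigma\pi}\cdot(\text{number of transmissions of }\pi\text{ in }\beta).$$

> **Problem 2 (Template program).** Minimize
> $$\sum_oz_o\big[(1+\sqrt\eta)u_o+b_o\big]-\frac1{T_0}\sum_{o,\sigma,\pi}\nu(\sigma)\,v_o(\pi)\,x_{o\sigma\pi}.$$
> The variables $z_o$ of each agent sum to one, and $\sum_\pi x_{o\sigma\pi}=z_o$. In addition,
> $$\sum_{\sigma,\pi}\nu(\sigma)\,|\pi|\,x_{o\sigma\pi}\le T_0z_o/P_o\quad\text{for each active }o,\tag{9}$$
> $$\sum_o z_or_o/P_o\le2,\qquad\sum_{o:\,r_o\ge y}z_o/P_o\le F(y)\quad(y=1,\dots,R),\tag{10}$$
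> $$\sum_{\sigma,\beta,\gamma}\nu(\sigma)\,(D_{\sigma\beta\gamma}-s_{\sigma\beta\gamma})^+\le\eta T_0 .\tag{11}$$

With auxiliary variables for (11), this is a linear program of polynomial size.

**Lemma 3.** *For some profile and template, Problem 2 has a solution of value at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof:* See Appendix C.

**Step 5: Rounding.** The following procedure turns a solution into a design.

> **Algorithm 1: Rounding a Template Program**
>
> 1. Each agent independently draws one option according to $z$. This fixes its processing time.
> 2. Expand the template, placing the cells of each wide frame in uniformly random order. Rigid agents transmit at the starts of their holes.
> 3. Each agent with a flexible option $o$ requests windows in every frame of its period level $p$, using its own randomness. Let $\sigma$ be the frame's pattern.
>    - If $p$ is narrow, request the set $\pi$ with probability $x_{o\sigma\pi}/z_o$.
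>    - If $p$ is wide, let $\bar k=\sum_\pi|\pi|x_{o\sigma\pi}/z_o$, and draw $\theta$ uniformly from $[0,1)$. Numbering the windows from zero, request window $\lfloor(j+\theta)X_p/(\bar kw_p)\rfloor$ for each integer $j\ge0$ with $j+\theta<\bar k$.
> 4. Serve each request, of class $\gamma$ and for window $W$, as follows.
>    - If $\ell$ is narrow, use a vacant hole labeled $\gamma$ inside $W$.
>    - If $\ell$ is wide and $\ell<p$, append it to a level-$\ell$ frame inside $W$ in which the length appended so far for $\gamma$ is less than the length reserved for $\gamma$.
>    - If $\ell=p$ is wide, append it to $W$.
>
>    If there is no place in one of the first two cases, append the request to $W$ as *overflow*.
> 5. Lengthen holes where needed to fit their transmissions. Delete all reserved cells. Working upward through the levels, pad each wide frame at its end so that it has at least its original length. Unused time is idle.
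> 6. Repeat the cycle $1/X_0$ times. Replace each start time $t$ by $\lfloor t+\theta'\rfloor$, choosing $\theta'\in\{0,X_0,\dots,1-X_0\}$ to maximize the total reward.
> 7. If $\sum_ir_i/P_i\le1/\varepsilon$, apply Lemma 2 and return the result. Otherwise report failure.

**Lemma 4.** *With probability at least $\varepsilon$, Algorithm 1 returns a design whose cost is at most $1+O(\varepsilon)$ times the value of the solution it rounds.*

*Proof:* See Appendix D.

*Proof of Theorem 2:* Solve Problem 2 for every profile and template. Round each solution $\lceil1/\varepsilon\rceil$ times, and return the cheapest design found. Since $X_0>1/n$ and $X_q\le nP_{\max}$, all cycles have polynomial length, so their costs can be evaluated exactly. Lemmas 3 and 4 give the guarantee. ∎

## V. Compression and Refinement

We now ask whether the dependence on $R$ can be reduced to a polynomial in $\log R$. To isolate the computation side of the problem, an algorithm need only output $\boldsymbol\tau$. Its *ratio* is $V(\boldsymbol\tau)/\mathrm{OPT}$, so optimal scheduling is free.

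### A. Processing That Shortens Updates

Under compression, an agent that accepts a higher cost for itself can both block others less and suffer less from blocking. Its useful options therefore form a chain, which can be rounded much as in vertex cover.

**Theorem 3.** *If every $r_i(\cdot)$ is nonincreasing, a deterministic algorithm achieves ratio $O(1)$ in time polynomial in $|I|$.*

*Proof:* See Appendix E.

### B. Lower Bounds

Under refinement, an agent may have to choose between short frequent updates and long rare ones. Each choice can force a different set of other agents to process longer. This is enough to encode monotone formulas.

**Theorem 4.** *Suppose P $\ne$ NP. The following hold for deterministic algorithms running in time polynomial in $|I|$, even when all costs are concave and piecewise linear in the age.*

*(a) On instances with every $r_i(\cdot)$ nondecreasing, no algorithm has ratio $2^{(\log|I|)^{1-\mu}}$ for any fixed $\mu>0$.*

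*(b) On instances with every $r_i(\cdot)$ nonincreasing, no algorithm has ratio $1.36$.*

*Proof:* See Appendix F.

The same construction limits coordination by short messages, in the sense of [11], without any complexity assumption. Suppose the base station knows the whole instance and broadcasts one message, such as a list of prices. Each agent then chooses its processing time as a function of its own data and that message.

**Corollary 1.** *For integers $k\ge1$ and $Z\ge16k$, any such scheme using fewer than $k$ bits has ratio $\Omega(R^{1/(36k)})$ on some instance with concave costs, $N=2k$ and $R=Z^{36k}$.*

*Proof:* See Appendix F.

## VI. Conclusion

For doubling costs, the co-design problem of [1] can be solved to any fixed accuracy in randomized time polynomial in the input size and the longest transmission. With lengths encoded in binary, choosing processing times admits a constant ratio under compression, and no polylogarithmic ratio under refinement unless P = NP.

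The constants in the approximation scheme are far too large for practical use. Theorem 2 also relies on constant waiting times. Exact waiting times change each age by at most a factor of two, so Theorems 1 and 3 carry over to them. Whether an approximation scheme exists in that model remains open, as does the best constant under compression.

## Appendix

### A. Proof of Lemma 1

If $V(\boldsymbol\tau)=0$, then every $g_i(0)=0$, and doubling makes all costs zero. Otherwise fix $\xi>0$. For all large $T$, some sample path of a nearly optimal policy costs at most $(1+\xi)V(\boldsymbol\tau)T$ over its first $T$ slots.

Erase any unfinished transmission, append one transmission of each agent, and repeat the block. The original deliveries of $i$ cut $[0,T]$ into pieces, and a piece of length $y$ cost at least $G_i(y)$. The new gaps are these pieces, at most two of which have been extended, each by at most $NR$.

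By (2), one cycle costs at most $(1+\xi)^{2\kappa+1}V(\boldsymbol\tau)T$ plus a term independent of $T$. Take $\xi$ small and then $T$ large. ∎

### B. Proof of Lemma 2

Let $\xi\le1$ be a sufficiently small constant multiple of $\varepsilon$. Let $\lambda\ge4/(\varepsilon\xi)$ be chosen below, and put $M=4\lambda/\xi$. Let $Q_i$ be the power of two in $[\lambda P_i,2\lambda P_i)$. Repeat $S$ until its length is a multiple of every $Q_i$.

**Construction.** Group the agents by the integer $k$ with $2^{k-1}<r_i\le2^k$. For a nonempty group, let $e_k$ be the largest power of two with $e_k\sum_{i\text{ in the group}}1/Q_i\le1$. By Kraft's inequality, we can give the group's agents disjoint residue classes inside $e_k\mathbb Z$, agent $i$ receiving one modulo $Q_i$. These are its *due times*.

For each due time, insert a backup transmission at the first point, at or after that time, that is not interior to a transmission of $S$. Backups appear in order of due time, with ties broken by group. This defines $S'$.

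Consider any set of backups whose due times lie in an interval of length $x$, and let $r^*$ be the largest length among them, or $0$ if there are none. Their total length is at most
$$\sum_{k\text{ present}}2^k\Big(\frac x{e_k}+1\Big)\le4x\sum_i\frac{r_i}{Q_i}+4r^*\le\frac{4x}{\varepsilon\lambda}+4r^*.\tag{12}$$

**The cost of the insertions.** A gap of $i$ in $S'$ consists of a stretch $[t,t+y]$ of $S$ and some backups. Let $r^*$ be the largest length among these backups.

Suppose the gap begins after a backup of $i$. The due times in it span at most $Q_i$, so by (12) its length is at most $y+8P_i/\varepsilon+4r^*$.

Suppose instead that it begins after a transmission of $i$ in $S$. The due times lie in $[t-r_i,t+y]$. The gap ends with a transmission of $i$, so $r_i\le\max\{y,r^*\}$. Its length is therefore at most $(1+2\xi)y+5r^*$.

By (1) and (2), the gap costs at most
$$(1+O(\xi))G_i(y)+C'\big(G_i(r^*)+\chi\, G_i(P_i)\big),$$
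where $\chi$ indicates the first case and $C'$ does not depend on $\lambda$. Each backup lies in one gap of $i$, and agent $j$ has at most $1/(\lambda P_j)$ backups per slot of $S$. Taking $\lambda\ge C'/\varepsilon$, the second term contributes at most
$$\varepsilon g_i(P_i)+\varepsilon\sum_jG_i(r_j)/P_j$$
per slot of $S$.

**The cost of the stretches.** The stretches partition $S$, and none has a delivery of $i$ in its interior. Hence the terms $G_i(y)-G_i^+(y)$ contribute at most $c_i^-(S)$ per slot.

If $G_i^+(y)>0$, then $y>MP_i\ge2Q_i/\xi$. Agent $i$ has a due time in $(t,t+Q_i]$, and that backup is not inserted before $t+y$. This due time is thus interior to a transmission of $S$ that lies in the stretch and ends at $t+y$. Its length $r$ is at least $y-Q_i$, so $y\le(1+\xi)r$. By (1),
$$G_i^+(y)\le G_i^+(r)+G_i(y)-G_i(r)\le G_i^+(r)+O(\xi)G_i(r).$$
Different stretches give different transmissions. Summing these bounds, and using that $S'$ is at least as long as $S$, proves (5). ∎

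### C. Proof of Lemma 3

**Options and profile.** Take optimal processing times and a schedule $S^*$ from Lemma 1, with costs $c_i$ and frequencies $f_i$. Let $P_i$ be the largest power of $1+\varepsilon$ not exceeding $\min\{1/f_i,P_{\max}\}$. Then
$$f_i\le1/P_i\le(1+\varepsilon)(f_i+1/P_{\max}),\qquad\sum_ir_i/P_i\le2 .$$
This defines an option for each agent, which we index by $i$. Set $z=1$ on these options.

By (1) and (3), $g_i(P_i)\le2\kappa c_i$ and $u_i\le C_0c_i$. Also $\sum_jG_i(r_j)/P_{\max}\le\varepsilon G_i(1)\le\varepsilon c_i$. Together with (3) and (4), this gives
$$\sum_j\frac{G_i(r_j)}{P_j}\le2c_i,\qquad c_i^-+\sum_j\frac{h_i(r_j)}{P_j}\le(1+O(\varepsilon))c_i .$$

Round the function $y\mapsto\sum_{j:r_j\ge y}1/P_j$ up to a profile $F$. Then (10) holds, and $F(y)\le(1+\varepsilon)\sum_{j:(1+\varepsilon)r_j\ge y}1/P_j$. Since $h_i((1+\varepsilon)r)\le h_i(r)+O(\varepsilon)G_i(r)$, we obtain
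$$\sum_i(c_i^-+b_i)\le(1+O(\varepsilon))\mathrm{OPT}.\tag{13}$$

**Grid and levels.** Each agent is inactive for at most four of the $4/\eta$ grids. Choose a grid for which the inactive agents hold at most an $\eta$ fraction of $\sum_iu_i$. Replace their transmissions by idle time. Name all dense agents. There are at most $2n$ of them.

The *load* of a range of lengths is the fraction of time spent on transmissions with lengths in that range. Each interval between consecutive grid points with load above $\eta$ becomes a narrow level. Merge the remaining intervals from left to right into wide levels. Close a wide level when its load exceeds $\eta$, or when a narrow level or the top is reached. Wide levels have load at most $2\eta$, and $q\le2/\eta+1$.

**Patterns.** Repeat $S^*$ until its length $T^*$ is a multiple of $T_0$, and cut it into aligned frames at every level. Assign patterns from the bottom up.

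In a frame of level $b$, consider the transmissions of length level $b$ that lie wholly inside it. The cells wholly covered by such a transmission receive its label. They form a hole if $b$ is narrow, and are reserved if $b$ is wide. By (7), holes have permitted lengths. Every other cell carries its own pattern.

At a wide level, round each count down by making cells blank. At the top, make frames blank until each pattern's share is a multiple of $1/m$. Each rounding affects at most a $1/\Lambda$ fraction of the time. The shares at the top now define a template.

Call a frame *live* if it is a nonblank top frame, or a cell of a live frame that still carries a pattern. Exactly $\nu(\sigma)T^*/T_0$ live frames have pattern $\sigma$.

**Plans.** In each live frame of its period level, a flexible agent starts transmissions in some set of windows. At a narrow level, this set is its plan. At a wide level, its plan is the size of this set, replaced by zero if it exceeds $\sqrt\Lambda X_p/P_i$. Rigid agents have their unique plans.

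Let $x_{o\sigma\pi}$ be the fraction of live $\sigma$-frames in which the agent's plan is $\pi$. If $\nu(\sigma)=0$, use any plan. Constraint (9) follows from $f_i\le1/P_i$.

In a live bin, demand exceeds supply by at most the transmission time, among transmissions of that class starting there, that is not represented by surviving labeled cells. Over the whole schedule, this time has three sources:

- transmissions crossing a frame boundary of their length level, at most $qT^*/\Lambda$;
- partly covered cells at the ends of transmissions, at most $2T^*/\Lambda$;
- blank cells and frames, at most $(q+1)T^*/\Lambda$.

The total is at most $\eta T^*$. Averaging over frames with the same pattern, and using convexity of $(\cdot)^+$, gives (11).

**Rewards.** Fix an active agent. Credit each transmission with the reward for the time until the agent's next start. One frame of level $p$ receives at most $u_i(X_p+MP_i)\le2u_iX_p$.

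The agent starts no transmission inside a hole or reserved cell of a higher level. Thus a frame that is not live receives credit only if it lies in blank time. Such frames form a fraction at most $(q+1)/\Lambda$. Frames whose plan was replaced by zero form a fraction at most $1/\sqrt\Lambda$, since $f_i\le1/P_i$.

In every other frame, passing from start times to windows or holes loses at most $u_iw_p$ per transmission. At most $2u_iMP_i$ more is lost at the end of the frame. At a wide level, concavity bounds the sum of rewards between $k$ windows by $kU_i(X_p/k)$.

By (7) and (8), the plans therefore recover the agent's reward rate up to $O(\eta)u_i$. By (6), the objective is at most
$$\sum_i(c_i^-+b_i)+(\sqrt\eta+O(\eta))\sum_iu_i .$$
Now apply (13), $u_i\le C_0c_i$ and $\sqrt\eta\le\varepsilon/C_0$. ∎

### D. Proof of Lemma 4

Let $T\ge T_0$ be the cycle length after line 5.

**Part 1: The cycle grows little.** We show that $\mathbb E(T-T_0)=O(\eta)T_0$. By induction on the levels, $T-T_0$ is at most the sum of three quantities:

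- the lengthening of holes;
- for each wide frame and each class of that length level, the excess of non-overflow length appended over length reserved;
- the total overflow.

Holes are disjoint, so the first quantity is at most $3\eta T_0$. For classes with $\ell<p$, the second is at most $X_\ell/\Lambda$ per frame and class, hence at most $\Gamma T_0/\Lambda$ in total.

To bound the rest, define a *unit* as a class with $\ell<p$ together with a window of level $p$, or a class with $\ell=p$ together with a frame of level $p$. Let $w$ be the unit's original length, $d$ the total length requested in it, and $s$ the total length labeled with its class.

A unit with $\ell=p$ contributes $(d-s)^+$. A unit with $\ell<p$ overflows only after length at least $(1-\eta)s$ has been placed, so it contributes at most $(d-s)^++\eta s$. The values $s$ sum to at most $T_0$. It remains to bound $\sum\mathbb E(d-s)^+$.

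The variable $d$ is a sum of independent contributions from the agents. We claim that $\operatorname{Var}d\le(2w/\Lambda)\,\mathbb Ed$.

- If $\ell<p$, every contribution is at most $w/\Lambda$, by (7).
- If $\ell=p$, an unnamed agent contributes at most $(\bar k+1)r\le\sqrt\Lambda\,w/n+w/\Lambda\le2w/\Lambda$.
- If $\ell=p$, a named agent has a fixed option. It contributes a constant plus $r\le w/\Lambda$ times a Bernoulli variable.

Each case gives the claimed bound for that agent's contribution.

The variable $s$ is deterministic, except in a window of a wide frame. There it is a sum of $\sqrt\Lambda$ samples without replacement from numbers in $[0,X_{p-1}]$, so its standard deviation is at most $w\Lambda^{-1/4}$. Therefore
$$\mathbb E(d-s)^+\le(\mathbb Ed-\mathbb Es)^++2\Lambda^{-1/4}(w+\mathbb Ed).$$
In a wide frame, all windows have the same expected demand and the same expected supply. The first terms thus sum to the left side of (11). Moreover, $\sum w\le\Gamma T_0$, and (9) and (10) give $\sum\mathbb Ed\le2T_0$. Part 1 now follows from (8).

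**Part 2: Rewards are preserved.** Take two consecutive transmissions of an agent in one frame of its period level. For a flexible agent, their *certified gap* is the original length of the unreserved cells strictly between their windows. For a rigid agent, it is the original distance between the starts of their holes.

Holes and unreserved cells never shrink, because wide frames are padded. The true gap is therefore at least the certified gap. Let $Y_i$ be the total reward of the certified gaps, with $Y_i=0$ for an inactive agent. Then $0\le Y_i\le u_iT_0$.

At a narrow level, the certified reward falls short of the plan's value by at most $u_iw_p$ per transmission.

At a wide level with $\bar k>0$, a frame has between $\bar k-2$ and $\bar k$ consecutive pairs. The cells between the windows of each pair have length at least $X_p/\bar k-2w_p$. The certified reward in the frame is thus at least
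$$\bar kU_i(X_p/\bar k)-u_i\big(2MP_i+2\bar kw_p+\text{length of the frame's reserved cells}\big).$$
The function $k\mapsto kU_i(X_p/k)$ is concave, so the first term is at least the average value of the plans. If $\bar k=0$, that average is zero.

Sum over frames, using (7), (8), (9) and the bound $2\eta T_0$ on reserved cells. Conditional on agent $i$ drawing option $o$,
$$\mathbb E[Y_i\mid o]\ge\sum_{\sigma,\pi}\nu(\sigma)v_o(\pi)\frac{x_{o\sigma\pi}}{z_o}-O(\eta)u_oT_0 .\tag{14}$$

Before line 6, all times are multiples of $X_0$, and $1/X_0$ is an integer. Rounding the start times preserves disjointness, because lengths are integers. For uniformly random $\theta'$, a gap $y$ becomes $\lfloor y\rfloor$ or $\lceil y\rceil$, with mean $y$. Each $U_i$ is affine between integers, so the best $\theta'$ does not reduce the total reward rate.

Let $S$ be the schedule after line 6, and put
$$a_i=(1+\sqrt\eta/2)u_i-Y_i/T_0\ge0 .$$
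Whenever $T\le(1+\sqrt\eta/2)T_0$, equation (6) gives $\sum_ic_i^-(S)\le\sum_ia_i$.

**Part 3: The total cost.** Let $\hat f_j$ be the number of transmissions of $j$ after line 5, divided by $T_0$. Then $f_j\le\hat f_j$. By (9), the conditional mean of $\hat f_j$ given all the options is at most $1/P_j$. Define the nonnegative variable
$$\Xi=\sum_i\Big[a_i+\varepsilon g_i(P_i)+\sum_j\hat f_jG_i^+(r_j)+\varepsilon\sum_j\Big(\hat f_j+\frac1{P_j}\Big)G_i(r_j)\Big].$$
Given the options, the last two terms for agent $i$ have total mean at most $\sum_jh_i(r_j)/P_j$.

Since $r_i\le2P_i\le MP_i$, the term $j=i$ is at most $4\kappa\varepsilon g_i(P_i)$. The other agents' options are independent of agent $i$'s option $o$. Hence (10) gives
$$\mathbb E\Big[\sum_{j\ne i}\frac{h_o(r_j)}{P_j}\,\Big|\,o\Big]=\int_0^\infty\mathbb E\sum_{j\ne i}\frac{\mathbf 1\{r_j\ge y\}}{P_j}\,dh_o(y)\le\int_0^\infty F\,dh_o .$$
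For small $\varepsilon$, the $O(\eta)$ factor in (14) is at most $\sqrt\eta/2$. Thus $\mathbb E\,\Xi$ is at most the value of the solution being rounded.

By Part 1, (10) and Markov's inequality, both $T\le(1+\sqrt\eta/2)T_0$ and $\sum_ir_i/P_i\le1/\varepsilon$ hold with probability $1-O(\varepsilon)$. On that event, Lemma 2 returns a design of cost at most $(1+\varepsilon)\Xi$.

Finally, $\Xi\le(1+c\varepsilon)\mathbb E\,\Xi$ with probability at least $c\varepsilon/(1+c\varepsilon)$. For a large constant $c$ and small $\varepsilon$, all three events hold together with probability at least $\varepsilon$. ∎

### E. Proof of Theorem 3

By Theorem 1, it suffices to approximate the infimum of $\Psi$ over processing times and feasible periods.

**Discretization.** Let $\bar P$ be the least power of two that is at least $2NR^{\kappa+1}$. Double every period, round it up to a power of two, and cap it at $\bar P$. The result is feasible. Since $J_i(\tau,R)\le\kappa R^\kappa J_i(\tau,1)$, the capped agents add at most $\kappa J_i(\tau_i,1)$ to each $\Psi_i$. So, at a constant loss, periods may be restricted to powers of two between $1$ and $\bar P$.

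**A chain of options.** Call $\theta=J_i(\tau,\max\{\tau,P\})$ the *own cost* of $(\tau,P)$. It takes polynomially many values. For each value $\theta$, let $\tau_i(\theta)$ be the largest $\tau$ with $J_i(\tau,\tau)\le\theta$. Let $P_i(\theta)$ be the largest permitted $P$ with $J_i(\tau_i(\theta),P)\le\theta$.

This pair has own cost at most $\theta$. By Assumption 1, both coordinates are nondecreasing in $\theta$, and they are at least those of any pair with own cost $\theta$. Define
$$\rho_j(\theta)=\frac{r_j(\tau_j(\theta))}{P_j(\theta)},\qquad H_{ij}(\theta,\theta')=\rho_j(\theta')\,J_i\big(\tau_i(\theta),r_j(\tau_j(\theta'))\big).$$
Because $r_j(\cdot)$ is nonincreasing, these functions are nonincreasing in every argument. Replacing any pair by the pair for its own cost likewise increases no load and no blocking term. The problem is therefore equivalent to
$$\min\ \sum_i\theta_i+\sum_{i,j}H_{ij}(\theta_i,\theta_j)\quad\text{subject to}\quad\sum_j\rho_j(\theta_j)\le1 .$$

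**Rounding.** Relax this to a linear program. Its variables are a distribution for each $\theta_i$ and, for each pair $(i,j)$, a joint distribution with these marginals. The objective and the constraint are taken in expectation.

Let $\hat\theta_i$ be the least value with $\Pr(\theta_i\le\hat\theta_i)\ge2/3$. Then $\Pr(\theta_i\ge\hat\theta_i)\ge1/3$ and $\Pr(\theta_i\le\hat\theta_i,\ \theta_j\le\hat\theta_j)\ge1/3$. Hence
$$\hat\theta_i\le3\,\mathbb E\theta_i,\qquad H_{ij}(\hat\theta_i,\hat\theta_j)\le3\,\mathbb EH_{ij},\qquad\rho_j(\hat\theta_j)\le\tfrac32\,\mathbb E\rho_j .$$
Doubling all periods restores feasibility and multiplies $\Psi$ by at most $\kappa$. Output the processing times $\tau_i(\hat\theta_i)$. ∎

### F. Proofs of Theorem 4 and Corollary 1

We use two published results.

- For every $\mu>0$, it is NP-hard to approximate within $2^{(\log t)^{1-\mu}}$ the least number of true variables that satisfy a monotone AND of ORs of ANDs of size $t$ [12].
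- It is NP-hard to approximate minimum vertex cover within $1.3606$ [13].

**The construction.** Take integers $K\ge1$ and $Z\ge4(N+K)$, and put $B=Z^9$. Choose integer lengths with $L_0=1$ and $L_s\ge B^2L_{s-1}$ for $1\le s\le K$. Let $\tau^*=B^{K+1}L_K$, and set all waiting times to zero. Put $\Phi_0=0$ and, for $s\ge1$,
$$\Phi_s(A)=Z\min\Big\{1,\frac{ZA}{B^sL_s}\Big\},\qquad W_s(A)=B^s\min\Big\{1,\frac A{L_s}\Big\}.$$

Every processing time of every agent has one of two forms.

- A *shielded* agent has processing time $\tau^*$, length $1$ and cost $\min\{1,A/\tau^*\}$. It pays exactly $1$ under any schedule.
- An agent in *role* $(s,E)$ has processing time at most $K$, length $L_s$ and cost $\min\{1,A/\tau^*\}+\Phi_s(A)+\sum_{t\in E}W_t(A)$. Here $E\subseteq\{1,\dots,K\}$, and we require $L_t\ge B^{s+t+1}L_s$ for all $t\in E$.

All these costs are concave and piecewise linear. A *conflict* occurs if one agent has a role $(s,\cdot)$ and another has a role $(\cdot,E)$ with $s\in E$.

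**Lemma 5.** *If $\boldsymbol\tau$ has a conflict, then $V(\boldsymbol\tau)=\Omega(Z)$. Otherwise $k\le V(\boldsymbol\tau)\le k+O(1/Z)$, where $k$ is the number of shielded agents.*

*Proof:* Suppose agent $j$ has role $(s,\cdot)$ in a conflict. For every $\mathbf P$,
$$\Psi\ge\Phi_s(P_j)+B^sL_s/P_j\ge Z,$$
as one sees by comparing $P_j$ with $B^sL_s/Z$. Theorem 1 gives the first claim.

Now suppose there is no conflict. Give period $Z$ to agents of length 1, and period $B^sL_s/Z^4$ to agents in a role with $s\ge1$. These periods are feasible.

Let agent $i$ have role $(s,E)$. Then $\tau_i\le P_i\le ZB^sL_s$. Thus $P_i/\tau^*\le Z/B$, and $W_t(P_i)\le Z/B$ for $t\in E$. Also $\Phi_s(P_i)\le Z^{-2}$. So the first term of $\Psi_i$ is $O(Z^{-2})$. Blocking by agents of length 1 contributes no more than this term.

An agent in a role $(s',\cdot)$ with $s'\ge1$ has $r/P=Z^4B^{-s'}$, and $s'\notin E$. For every $t\ne s'$ we have $W_t(L_{s'})\le B^{s'-1}$. Therefore $J_i(\tau_i,L_{s'})\le2ZB^{s'-1}$, and this agent adds at most $2Z^5/B$ to $\Psi_i$.

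Hence $\Psi_i=O(Z^{-2})$ for every unshielded agent. In the schedule of Theorem 1, these agents pay $O(1/Z)$ in total, and each shielded agent pays exactly $1$. ∎

For Theorem 4, take $Z$ to be a large constant multiple of $N+K$. Then a conflict costs more than $N$, and the $O(1/Z)$ term is below $10^{-4}$.

**Proof of Theorem 4(a).** Given a formula, number the occurrences of its innermost AND terms $1,\dots,K$, and take $L_s=B^{2s}$.

Each OR clause becomes an agent. For each of its terms $s$, it can choose $\tau=s$ with role $(s,\emptyset)$. Each variable also becomes an agent. It can be shielded, or it can choose $\tau=1$ with role $(0,E)$, where $E$ is the set of terms containing it. Lengths are nondecreasing in $\tau$, Assumption 1 holds, and the instance has polynomial size.

There is no conflict exactly when all variables of each chosen term are shielded. If the formula has optimum $k^*\ge1$, Lemma 5 gives $\mathrm{OPT}\le k^*+10^{-4}$.

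Conversely, any $\boldsymbol\tau$ yields a satisfying assignment with at most $V(\boldsymbol\tau)$ true variables. Take the shielded variables if there is no conflict, and all variables otherwise. A ratio $\alpha$ thus gives a $1.0001\alpha$-approximation for the formula. The claim follows from [12], applied with $\mu/2$. ∎

**Proof of Theorem 4(b).** Given a graph on $\{1,\dots,K\}$ with at least one edge, take $L_s=B^{s(s+1)}$. Vertex $s$ becomes an agent. It can be shielded, or it can choose $\tau=1$ with role $(s,E)$, where $E$ is the set of its neighbors $t>s$. This role is permitted, because $L_t/L_s\ge B^{2t}\ge B^{s+t+1}$.

Lengths are nonincreasing in $\tau$, and Assumption 1 holds. There is no conflict exactly when the shielded vertices form a cover. As in part (a), ratio $1.36$ would approximate vertex cover within $1.36\cdot1.0001<1.3606$. ∎

**Proof of Corollary 1.** Take $K=N=2k$ and $L_s=B^{2s}$, so that $R=Z^{36k}$. For each $c=1,\dots,k$, one agent chooses between role $(2c-1,\emptyset)$ at $\tau=1$ and role $(2c,\emptyset)$ at $\tau=2$. A second agent has a single role, which is either $(0,\{2c-1\})$ or $(0,\{2c\})$.

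This gives $2^k$ instances, each with $\mathrm{OPT}=O(1)$. The choosing agents have the same data in all of them, but no two instances share a conflict-free design. With fewer than $k$ bits, two instances receive the same message. One of them then has a conflict and costs $\Omega(Z)$. ∎
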